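\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools,enumerate,xcolor,hyperref}
\usepackage[noabbrev,capitalise,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\dfn}[1]{\textcolor{blue}{\emph{#1}}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MI}{\mathsf I}
\newcommand{\HH}{\mathsf H}
\newcommand{\T}{\mathcal T}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hheap}{h_{\mathrm{heap}}}
\newcommand{\Cdev}{C^{\mathrm{dev}}}

\begin{document}

\title{The Regeneration Threshold of the Minary Primitive}
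\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Connor and Defant proposed \emph{Minary} as a computational system whose identity survives the loss and replacement of its components. We determine exactly how many components must survive. Fix the number $k\geq2$ of active dimensions and a step size $\alpha<1/2$, and let the number $m$ of semantic dimensions be large. We prove that there is a critical number
\[r_*=\frac{(k-1)\log m}{-\log\left((1-\alpha)^{k-1}(1-2\alpha)\right)}+O(1)\]
with the following property for almost every competency matrix. In the stationary state, the memories of any $r>r_*$ perspectives determine the memories of all other perspectives exactly, however many there are. The memories of $r<r_*$ perspectives do not, and their joint law is absolutely continuous. Up to $o(1)$, the number $r_*$ is the entropy rate of the system's history, taken modulo commuting updates, divided by the rate at which one perspective contracts volume. The proof combines the De Philippis--Rindler theorem with a decoding argument for random heaps.
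\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A living cell outlasts its molecules. The theory of autopoiesis takes this as the mark of a living organization: the parts present at one moment suffice to produce the parts that replace them \cite{VMU}. Von Neumann suggested that abilities of this kind appear only above a critical level of complexity \cite{vonNeumann}.

Connor and Defant \cite{CD} introduced Minary as a candidate for an autopoietic computational primitive. It consists of $n$ perspectives, each of which holds one row of an $n\times m$ memory matrix $\Delta$. They proved that $\Delta$ converges in distribution and computed its limiting mean. Their motivating claims go further. They assert that the system preserves information and that its identity persists when perspectives die and are born, and they ask whether such a primitive can support self-replication. None of these is the subject of a theorem in \cite{CD}.

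All three depend on one mathematical question. If only $r$ rows of $\Delta$ survive, do they determine the lost rows, and the row that a newcomer would have held had it been present all along? Linear algebra shows that $m$ generic rows are enough. We show that the true number is of order $\log m$, and we locate it exactly (\cref{thm:main}). Above the threshold, the surviving rows also retain all but a vanishing amount of the entropy rate of the system's history (\cref{thm:entropy}). Below it, they have a joint density, so they satisfy no exact constraint of positive codimension. The consequences for turnover and replication are drawn in \cref{cor:turnover}.

\section{Definitions}

\subsection{Regeneration} A random variable $X$ \dfn{determines} a random variable $X'$ if $X'=f(X)$ almost surely for some measurable function $f$. A set of perspectives \dfn{regenerates} the system if its rows determine the stationary memory matrix. The function $f$ may depend on the competencies. It sees one snapshot of the surviving rows and nothing about past updates.

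For bounded random matrices, $X$ determines $X'$ if and only if $\E\norm{X'-f(X)}$ can be made arbitrarily small with $f$ Lipschitz. Regeneration is therefore equivalent to the existence of Lipschitz repair rules with arbitrarily small long-run error for the process started at $0$.

\subsection{Heaps} A \dfn{heap} is a finite sequence of sets, considered up to exchanges of adjacent disjoint sets \cite{CartierFoata,Viennot}. Minary updates on disjoint sets of dimensions commute. Hence the memory can record at most the heap of its past updates.

\section{Related Works}

\subsection{Embedding Theorems} A typical linear map into $\R^N$ is injective on a compact set of box dimension less than $N/2$ \cite{SYC}. It is injective on a set of full measure when the measure lives on a set of Hausdorff dimension less than $N$ \cite{BGS}; see also \cite{WuVerdu}. Surviving perspectives observe an $m\times m$ matrix $Y$ through a map $Y\mapsto Y\Gamma$. Such maps form a null set among all linear maps, so these theorems do not apply.

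\subsection{Self-Affine Measures} The stationary law of Minary is a self-affine measure. The transversality theorems of Falconer \cite{Falconer} and of Jordan, Pollicott, and Simon \cite{JPS} need freely varying translations and linear parts of norm less than $1/2$. The Minary matrices have norm $1$. Hochman and Rapaport \cite{HR} treat overlapping systems in the plane. In all dimensions, Li, Pan, and Zhang \cite{LPZ} express the dimension in terms of the Furstenberg entropy when the linear parts are Zariski dense, but their method does not evaluate that entropy. Kittle and Kogler \cite{KK} prove absolute continuity of self-similar measures under a separation hypothesis when entropy exceeds contraction by a large factor.

\subsection{Boundary Entropy} The quantity $\MI(S_1;\cdot)$ used below is Furstenberg's entropy \cite{Furstenberg}. The idea of comparing it with the entropy of the driving random walk is due to Kaimanovich and Vershik \cite{KV}. Entropies of random heaps were studied by Vershik, Nechaev, and Bikbov \cite{VNB}.

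\subsection{The Regeneration Gap} These works suggest that $r$ rows should suffice when $r$ times the contraction rate exceeds the entropy rate. They do not prove it for Minary, whose linear parts are fixed, partially commuting, and reducible when $r\geq2$. Our substitute for transversality is a theorem of De Philippis and Rindler \cite{DPR}, which we use in the spirit of the decomposability bundle of Alberti and Marchese \cite{AM}.

\section{Mathematical Formalism}

Fix $k\geq2$ and $\alpha\in(0,1/2)$, and put $b=\alpha/k$ and $a=1-\alpha-b$, so $0<b<1/4<a$. The letters $c$ and $K$ denote positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, depend only on $k$ and $\alpha$. We always assume $m$ is large. We call the semantic dimensions $i\in[m]$ \dfn{sites}.

For a $k$-element set $S\subseteq[m]$, let $\delta^S$ be its indicator column vector, and let $D^S$ be the diagonal matrix with diagonal $\delta^S$. Define
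\[Q_S=I-\alpha D^S-b\,\delta^S(\delta^S)^\top\quad\text{and}\quad A_S=\delta^S(\delta^S)^\top-D^S.\]
The symmetric matrix $Q_S$ has eigenvalues $1$, $1-\alpha$, and $1-2\alpha$, with multiplicities $m-k$, $k-1$, and $1$. Its \dfn{contraction rate} is
\[\chi=-\log\det Q_S=-\log\left((1-\alpha)^{k-1}(1-2\alpha)\right).\]

Let $C\in[0,1]^{n\times m}$ be the competency matrix, and obtain $\Cdev$ by subtracting from each column of $C$ its mean. As shown in \cite{CD}, the input signals cancel from the Minary update, and the columns of the memory sum to $0$ if $\Delta^{(0)}=0$. The update then reads
\begin{equation}\label{eq:update}
\Delta^{(t)}=\Delta^{(t-1)}Q_S+b\,\Cdev\delta^S(\delta^S)^\top,
\end{equation}
where $S$ is a fresh uniformly random $k$-element subset of $[m]$.

A \dfn{history} is a sequence $S_1,S_2,\ldots$ of independent uniformly random $k$-element sets, called \dfn{events}, listed from the most recent backward. The words ``first,'' ``before,'' and ``after'' will refer to the order of the indices. If $F$ is a function of the history, then $F^-$ denotes the same function of $S_2,S_3,\ldots$. The \dfn{blueprint} is the random matrix
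\begin{equation}\label{eq:Y}
Y=\sum_{t\geq1}Q_{S_1}\cdots Q_{S_{t-1}}A_{S_t},\quad\text{so that}\quad Y=Q_{S_1}Y^-+A_{S_1}.
\end{equation}
The rows of $Q_S$ indexed by $S$ have $\ell^1$ norm $1-2b$. Since every site occurs infinitely often, $Q_{S_1}\cdots Q_{S_t}\to0$ almost surely. We will see in \cref{sec:local} that the series converges and is bounded. Substitution in \eqref{eq:update} shows that $\Delta^{(t)}$ converges in distribution to the \dfn{stationary memory}
\begin{equation}\label{eq:Delta}
\Delta=\frac1{k+1}\,\Cdev\left(I+\alpha Y^\top\right).
\end{equation}
The blueprint does not depend on $n$ or $C$. It specifies the memory of every possible population.

The \dfn{depth} of the event $S_t$ is $1$ plus the largest depth of an event before it that meets it (it is $1$ if there is none). The events of depth $\ell$ are disjoint and form the \dfn{layer} $\T_\ell$. The heap $W_t$ of $S_1,\ldots,S_t$ is encoded by listing these events with their depths \cite{CartierFoata}.

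Write $\HH$ for entropy and $\MI$ for mutual information. The sequence $\HH(W_t)$ is subadditive. Define
\[\hheap=\lim_{t\to\infty}\frac{\HH(W_t)}t,\qquad h=\MI(S_1;Y),\qquad r_*=\frac h\chi.\]

\section{The Regeneration Threshold}

For $R\subseteq[n]$, let $\Delta_R$ consist of the rows of $\Delta$ indexed by $R$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $k\geq2$ and $\alpha\in(0,1/2)$. There is $m_0$ such that the following holds for all $m\geq m_0$, all $n\geq2$, Lebesgue-almost every $C\in[0,1]^{n\times m}$, and every $R\subseteq[n]$ of size $r$ with $1\leq r\leq n-1$.
\begin{enumerate}
\item If $r>r_*$, then $\Delta_R$ determines $Y$, and hence all of $\Delta$.
\item If $r<r_*$, then $\Delta_R$ has a density on $\R^{r\times m}$ and does not determine $Y$. If also $r\leq n-2$, then $\Delta_R$ determines no other row of $\Delta$.
\end{enumerate}
\end{theorem}

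The condition $r\leq n-2$ is needed because the rows of $\Delta$ sum to $0$. The next theorem evaluates the threshold.

\begin{theorem}\label{thm:entropy}
We have
\[h=(k-1)\log m+O(1)\quad\text{and}\quad 0\leq\hheap-h\leq K\frac{\log\log m}m.\]
\end{theorem}

By \eqref{eq:Delta}, knowing $\Delta_R$ amounts to knowing $X=Y\Gamma$, where $\Gamma\in\R^{m\times r}$ is the transpose of $\Cdev_R$. In this section, we show that $X$ determines $Y$ modulo a random subspace $U\subseteq\R^m$ and has a density along $U$. In \cref{sec:small,sec:large}, we prove estimates that force $U$ to be $0$ or $\R^m$ when $r$ is near $r_*$.

\subsection{Entropy Bounds} Call a function $B$ of the history an \dfn{observable} if $B=\Psi_{S_1}(B^-)$, where the maps $\Psi_S$ are bimeasurable bijections that commute for disjoint sets. Both $Y$ and $Y\Gamma$ are observables.

\begin{lemma}\label{lem:entropy}
We have $\hheap\leq(k-1)\log m+K$. Every observable $B$ satisfies
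\[0\leq\hheap-\MI(S_1;B)\leq\frac Km\sup_{\ell\geq1}\HH(\T_\ell\mid B,\T_1,\ldots,\T_{\ell-1}).\]
\end{lemma}
\begin{proof}
The chain rule gives $\MI(S_1,\ldots,S_t;B)=t\,\MI(S_1;B)$, and the conditional law of $B$ given $S_1,\ldots,S_t$ depends only on $W_t$. Thus $\hheap-\MI(S_1;B)=\lim_t\HH(W_t\mid B)/t$.

Let $L=\lceil e^2k^2t/m\rceil$. If one of the first $t$ events has depth at least $L$, then some $L$ of them form a chain in which consecutive events meet. This has probability at most $\binom tL(k^2/m)^{L-1}\leq me^{-L}$, so it contributes $o(t)$ to the entropies as $t\to\infty$. Otherwise, $W_t$ is a $t$-element subset of a set of size $L\binom mk$, which gives the bound on $\hheap$. In that case $W_t$ is also determined by $\T_1,\ldots,\T_L$ and the largest depth that it attains at each site. The latter data have entropy at most $m\log(L+1)=o(t)$.
\end{proof}

The next inequality is a standard consequence of volume contraction; we include a short proof.

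\begin{lemma}\label{lem:volume}
For every $\Gamma\in\R^{m\times r}$, we have $\MI(S_1;Y\Gamma)\leq r\chi$.
\end{lemma}
\begin{proof}
Let $X_0$ be uniform on a cube, and let $X_t=Q_{S'_t}X_{t-1}+A_{S'_t}\Gamma$ with independent uniform sets $S'_t$. The differential entropy of $X_t$ exceeds that of $X_{t-1}$ by $\MI(S'_t;X_t)-r\chi$. The $X_t$ are uniformly bounded, so $\liminf_t\MI(S'_t;X_t)\leq r\chi$. Now $(S'_t,X_t)$ converges in distribution to $(S_1,Y\Gamma)$, and mutual information is lower semicontinuous.
\end{proof}

\subsection{The Undetermined Subspace} An \dfn{equivariant subspace} is a subspace $U\subseteq\R^m$, depending measurably on the history, such that $U=Q_{S_1}U^-$ almost surely. Its dimension is constant by ergodicity. Let $Y\bmod U$ be the matrix $Y$ with its columns reduced modulo $U$. Then
\[B_U=(U,\;Y\bmod U)\]
is an observable. Let $J$ be the Jacobian of the map $Q_{S_1}\colon U^-\to U$, and put $\chi_U=-\E[\log J]$.

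\begin{lemma}\label{lem:unique}
There is at most one equivariant subspace of each dimension, up to null sets.
\end{lemma}
\begin{proof}
We first show that the Zariski closure of the semigroup generated by the $Q_S$ contains $\mathrm{SL}_m(\R)$. This closure is a group. It contains all real powers of the positive definite matrices $Q_S$, so its Lie algebra $\mathfrak g$ contains each $\log Q_S$. Because $1-2\alpha<(1-\alpha)^2$, the six differences of distinct eigenvalues of $\log Q_S$ are distinct. Decomposing $\mathfrak g$ into eigenspaces of $\operatorname{ad}(\log Q_S)$, we see that $\mathfrak g$ is preserved by the maps
\[M\mapsto D^SM(I-D^S)\quad\text{and}\quad M\mapsto\delta^S(\delta^S)^\top M(I-D^S).\]
Take $i\in S$ and $j\notin S$, and apply these maps to $\log Q_{(S\setminus\{i\})\cup\{j\}}$. We get nonzero multiples of $(\delta^S-e_i)e_j^\top$ and $\delta^Se_j^\top$. Hence $e_ie_j^\top\in\mathfrak g$ for all $i\neq j$, so $\mathfrak g\supseteq\mathfrak{sl}_m(\R)$.

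If the support of a probability measure on $\mathrm{GL}_m(\R)$ generates a semigroup whose Zariski closure contains $\mathrm{SL}_m(\R)$, then each Grassmannian carries a unique stationary probability measure $\nu$. This is due to Furstenberg, Guivarc'h--Raugi, and Goldsheid--Margulis; see \cite[Chapters~4 and~6]{BQ}. An equivariant subspace $U$ must have law $\nu$, and its conditional law given $S_1,\ldots,S_t$ is $Q_{S_1}\cdots Q_{S_t}\nu$. By martingale convergence, these measures tend to the point mass at $U$. So $\nu$ determines $U$.
\end{proof}

We use the following result, stated in terms of vector measures.

\begin{theorem}[{\cite[Corollary~1.12]{DPR}}]\label{thm:DPR}
Let $T_1,\ldots,T_N$ be finite $\R^N$-valued measures on $\R^N$ whose distributional divergences are finite measures. Let $\nu$ be a finite positive measure with $\nu\ll|T_i|$ for all $i$. If the vectors $dT_i/d|T_i|$ span $\R^N$ at $\nu$-almost every point, then $\nu$ is absolutely continuous.
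\end{theorem}

For a random matrix $M$ with conditional mean $\overline M=\E[M\mid\mathcal G]$, write $\Cov(M\mid\mathcal G)=\E[(M-\overline M)(M-\overline M)^\top\mid\mathcal G]$.

\begin{lemma}\label{lem:projection}
Let $M$ be a bounded random $d\times m$ matrix, and let $\Gamma$ be an independent standard Gaussian $m\times r$ matrix. The law $\nu$ of $(\Gamma,M\Gamma)$ is absolutely continuous on the set where $\Cov(M\mid\Gamma,M\Gamma)$ is positive definite.
\end{lemma}
\begin{proof}
Let $H$ range over a basis of $\R^{m\times r}$, and let $\varphi$ range over the constant $1$ and the entries of $M$. Let $T_{H,\varphi}$ be the vector measure with density $\E[\varphi\cdot(H,MH)\mid\Gamma,M\Gamma]$ with respect to $\nu$. For a test function $f$, Gaussian integration by parts in $\Gamma$ gives
\[\int\nabla f\cdot dT_{H,\varphi}=\E\left[\varphi\,\langle H,\Gamma\rangle f(\Gamma,M\Gamma)\right].\]
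So the divergence of $T_{H,\varphi}$ is a finite measure.

Fix a point at which the conditional covariance is positive definite, and suppose $(\Xi_0,\Xi)$ is orthogonal to all of the densities there. Then $\varphi\cdot(\Xi_0+M^\top\Xi)$ has conditional mean $0$ for every $\varphi$. Each entry of $\Xi_0+M^\top\Xi$ is a linear combination of the $\varphi$, so this matrix vanishes almost surely under the conditional law. Positive definiteness gives $\Xi=0$, and then $\Xi_0=0$. Thus the densities span. Split the set into finitely many pieces, on each of which a fixed subfamily is a basis, and apply \cref{thm:DPR}.
\end{proof}

\begin{proposition}\label{prop:structure}
For almost every $\Gamma\in\R^{m\times r}$, there is an equivariant subspace $U$ such that $X=Y\Gamma$ has the following properties.
\begin{enumerate}
\item $X$ determines $B_U$.
\item Given $B_U$, the matrix $X$ has a density on the affine space $X+U^r$.
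\item $\MI(S_1;X)=\MI(S_1;B_U)+r\chi_U$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Sigma=\Cov(Y\mid X)$, and let $U$ be the range of $\Sigma$. The columns of $Y-\E[Y\mid X]$ lie in $U$, which gives (1). The pairs $(S_1,X)$ and $(S_1,X^-)$ determine each other, so $\Cov(Y\mid S_1,X)=Q_{S_1}\Sigma^-Q_{S_1}$. The range of this matrix lies in $U$, so $Q_{S_1}U^-\subseteq U$. The two dimensions have the same law, so $U$ is equivariant.

Now let $\Gamma$ be Gaussian and independent of the history, and write $d(\Gamma)=\dim U$. Fix a value $d$ that occurs. By \cref{lem:unique}, all $\Gamma$ with $d(\Gamma)=d$ give the same subspace $U_d$, which is a function of the history alone. Choose measurably a matrix $V$, depending only on $U_d$, whose columns are an orthonormal basis of $U_d$. Condition on $B_{U_d}$, and apply \cref{lem:projection} to $M=V^\top Y$. When $d(\Gamma)=d$, part (1) gives
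\[\Cov(M\mid B_{U_d},\Gamma,M\Gamma)=V^\top\Sigma V,\]
which is positive definite. Fubini's theorem yields (2).

Fix such a $\Gamma$, and let $f$ be the conditional density in (2), evaluated at $X$. Given $(S_1,B_U)$, the matrix $X$ is an affine image of $X^-$, so its conditional density at $X$ is $f^-J^{-r}$. Hence
\[\MI(S_1;X\mid B_U)=\E\left[\log f^--\log f-r\log J\right].\]
The integrand is integrable because $\HH(S_1)<\infty$, and $\log J$ is bounded. So $\log f^--\log f$ is integrable. Its mean is $0$, as one sees by truncating $\log f$ and using dominated convergence. The chain rule and (1) now give (3).
\end{proof}

\section{The Trace of a Single Event}\label{sec:local}

An event can be detected in two ways: from the rows of the blueprint, or from its effect on an equivariant subspace.

\subsection{Reading a Row} Fix $\ell\geq1$. Call an event \dfn{deep} if its depth is at least $\ell$, and \dfn{shallow} otherwise. Let $Y_\ell$ be given by the series \eqref{eq:Y} for the subsequence of deep events, so $Y_1=Y$. An event that comes after a deep event and meets it is deep.

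Let $S_t$ be the first deep event containing a site $i$. A \dfn{path} begins by entering $S_t$ through $i$. In each step, it leaves its current event through one of that event's sites and enters, through that site, the next event containing it. The step has weight $a$ if the path leaves through the site by which it entered, and weight $-b$ otherwise. The path \dfn{deposits} the product of its weights on every site of its last event other than the entry site.

Expanding \eqref{eq:Y} shows that $(Y_\ell)_{ij}$ is the sum of all deposits on $j$. The paths with $p$ steps have total absolute weight $(1-2b)^p$. Therefore
\begin{equation}\label{eq:rows}
\sum_j|(Y_\ell)_{ij}|\leq K_0:=\frac{k-1}{2b}.
\end{equation}
Fix $p_0$ with $K_0(1-2b)^{p_0}\leq\alpha/8$, and call a path \dfn{short} if it has at most $p_0$ steps. List the events reached by short paths in order. Each one after $S_t$ contains at least one site of an earlier listed event; call such sites \dfn{old}. The \dfn{excess} of $S_t$ is the sum, over these events, of the number of old sites minus $1$. It does not depend on $i$ or $\ell$.

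If $t$ is a stopping time, then
\begin{equation}\label{eq:excess}
\PP(S_t\text{ has excess at least }g)\leq Km^{-g}\qquad(g=1,2).
\end{equation}
Indeed, the list has bounded length. Given the events revealed so far, the next listed event is uniform among the $k$-element sets meeting a known bounded set of sites. So it has at least $g+1$ old sites with probability $O(m^{-g})$.

\begin{lemma}\label{lem:read}
Let $S_t$ be the first deep event containing $i$. Suppose $y\in\R^m$ differs from row $i$ of $Y_\ell$ by at most $\alpha/8$ in every entry, and let $\NN=\{j\neq i:|y_j-1|\leq\alpha/4\}$.
\begin{enumerate}
\item If $S_t$ has excess $0$, then $\NN=S_t\setminus\{i\}$, and $y_j\leq1-3\alpha/4$ for $j\notin S_t$.
\item If $S_t$ has excess at most $1$, then $y_j\geq1/2$ for $j\in S_t\setminus\{i\}$. If moreover $|\NN|=k-1$, then $\NN=S_t\setminus\{i\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
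We count only short paths; their deposits on $j$ sum to within $\alpha/4$ of $y_j$. Call the elements of $S_t\setminus\{i\}$ partners. The path with no steps deposits $1$ on each partner, and all other deposits lie in $[-b,a]$. If the excess is $0$, each site receives at most one deposit, which proves (1).

If the excess is $1$, exactly one listed event $S'$ has two old sites. Before $S'$, each listed event is entered by one path. At most two paths enter $S'$, through different sites, and each later event is entered through only one site. Hence each site receives at most two deposits, and $y_j\geq1-b-\alpha/4\geq1/2$ for every partner $j$.

If no partner receives two deposits, then $\NN$ contains all of the partners. Suppose instead that a partner $j$ receives two. Then $j$ is an old site of $S'$. Any other site with two deposits gets one of them from a path that enters $S'$ through $j$. Such a path left $S_t$ through $j\neq i$, so its weight is at most $b$ in absolute value. Every site outside $S_t$ therefore receives at most $a+b=1-\alpha$ in total, and $\NN$ contains only partners. In both cases, $|\NN|=k-1$ forces $\NN=S_t\setminus\{i\}$.
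\end{proof}

\subsection{Reading a Subspace} Let $P$ be the orthogonal projection onto a subspace $E\subseteq\R^m$. The \dfn{leverage} of a site $i$ in $E$ is
\[P_{ii}=\max\{v_i^2:v\in E,\ \norm v_2\leq1\}.\]
The leverages sum to $\dim E$. A set of sites is \dfn{$\sigma$-connected} for $E$ if it induces a connected subgraph of the graph joining $i$ to $j$ when $|P_{ij}|\geq\sigma$. All degrees in this graph are at most $\sigma^{-2}$.

\begin{lemma}\label{lem:subspace}
Let $E=Q_SE'$. Let $M$ and $N$ be the $S\times S$ blocks of the orthogonal projections onto $E$ and $E'$, respectively. Put $\lambda=\max_iN_{ii}$ and $\mu=\max_i(1-N_{ii})$, and let $J$ be the Jacobian of $Q_S\colon E'\to E$.
\begin{enumerate}
\item $c\lambda\leq\max_iM_{ii}\leq K\lambda$ and $c\mu\leq\max_i(1-M_{ii})\leq K\mu$.
\item $-\log J\geq\frac\alpha2\Tr N$ and $c\mu\leq\chi+\log J\leq K\mu$.
\item If $\mu$ is sufficiently small, then $\Tr(I-M)\geq(1+\alpha)\Tr(I-N)$.
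\item There is a constant $K_1$ with the following property. If the off-diagonal entries of $N$ are at most $\sigma$ in absolute value and $\min\{\lambda,\mu\}>K_1\sigma$, then $S$ is $\sigma$-connected for $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrices $Q_S^{\pm1}$ are bounded and preserve the splitting $\R^S\oplus\R^{[m]\setminus S}$. Also $E^\perp=Q_S^{-1}(E')^\perp$. This gives (1).

Let $q$ be the $S\times S$ block of $Q_S$. Sylvester's determinant identity gives
\[J^2=\det\left(I-(I-q^2)N\right)=e^{-2\chi}\det\left(I+(q^{-2}-I)(I-N)\right).\]
The first determinant is at most $\exp(-\Tr((I-q^2)N))\leq\exp(-\alpha\Tr N)$. The eigenvalues of $(q^{-2}-I)(I-N)$ are nonnegative, and their sum is comparable to $\mu$. This gives (2).

Let $P$ and $P'$ be the two projections. Then $PQ_S^{-1}(I-P')$ and $(I-P)Q_SP'$ both vanish. Their difference is
\[P-P'+P(Q_S^{-1}-I)(I-P')-(I-P)(Q_S-I)P'.\]
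Taking its $S\times S$ block gives $Mq^{-1}(I-N)=(I-M)qN$. With $F=q^{-1}(I-N)+qN$, this says that
\begin{equation}\label{eq:MF}
MF=qN\quad\text{and}\quad(I-M)F=q^{-1}(I-N).
\end{equation}
Since $F=q+O(\mu)$, we get $I-M=q^{-1}(I-N)q^{-1}+O(\mu^2)$. As $q^{-2}\geq(1+2\alpha)I$, this gives (3).

For (4), suppose $S=S'\sqcup S''$ with both parts nonempty and $|M_{ij}|<\sigma$ for $i\in S'$ and $j\in S''$. Let $D$ be the diagonal indicator matrix of $S'$. Then $(I-M)DM$ is symmetric up to $O(\sigma)$. By \eqref{eq:MF}, so is
\[F^\top(I-M)DMF=(I-N)\,q^{-1}Dq\,N.\]
We have $q=(1-\alpha)(I-\kappa\mathbf 1\mathbf 1^\top)$ with $\kappa=b/(1-\alpha)<1/k$. Put $\kappa'=\kappa/(1-k\kappa)$. For $i\in S'$ and $j\in S''$, direct computation gives
\[(q^{-1}Dq)_{ji}=\kappa'(1-\kappa|S'|)>0\quad\text{and}\quad(q^{-1}Dq)_{ij}=-\kappa(1+\kappa'|S'|)<0.\]
Hence $N_{ii}(1-N_{jj})+N_{jj}(1-N_{ii})=O(\sigma)$. The left side is at least $|N_{ii}-N_{jj}|$ and at least $\min\{N_{ii},1-N_{ii}\}$. So the diagonal entries of $N$ are all $O(\sigma)$ or all $1-O(\sigma)$. That is, $\min\{\lambda,\mu\}=O(\sigma)$.
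\end{proof}

\section{Small Undetermined Subspaces}\label{sec:small}

This section shows that reducing the blueprint modulo a small equivariant subspace loses very little information.

\begin{proposition}\label{prop:small}
There is a constant $\theta_1>0$ such that if $1/m\leq\theta\leq\theta_1$ and $U$ is an equivariant subspace with $\dim U\leq\theta m$, then
\[\hheap-\MI(S_1;B_U)\leq K\theta\left(\log\log(1/\theta)+\sqrt\theta\log m\right).\]
\end{proposition}

We decode one layer at a time. Fix $\ell$. Let $V_t$ be the union of the deep events among $S_1,\ldots,S_t$, and put $\phi_t=|V_t|/m$. Say that $S_{t+1}$ \dfn{straddles} if it meets both $V_t$ and its complement. This has conditional probability at least $\phi_t(1-\phi_t)$, and it implies $V_{t+1}\neq V_t$.

\begin{lemma}\label{lem:columns}
There is $\Lambda=K\log(1/\theta)$ such that the columns of $Y_\ell$ with $\ell^1$ norm greater than $\Lambda$ have expected total $\ell^1$ norm $O(\theta^2m)$.
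\end{lemma}
\begin{proof}
Let $|Q_S|$ be the entrywise absolute value of $Q_S$. Let $y(t)$ be the all-ones row vector multiplied in order by $|Q_{S_s}|$ for the deep events with $s\leq t$. Its entries lie in $[0,1]$. In \eqref{eq:Y}, a deep event $S_t$ contributes at most $w_t=\sum_{i\in S_t}y_i(t-1)\leq k$ to the $\ell^1$ norm of each column indexed by $S_t$, and nothing to other columns. It also decreases $\norm y_1$ by $2bw_t$. Let $t_0$ be the first time with $\phi_t\geq\theta^2$, and let $s=\lceil Km\log(1/\theta)\rceil$ for a large $K$. We consider three ranges of $t$.

First take $t<t_0$. At most $\theta^2m$ of these events enlarge $V$. While $\phi\leq\theta^2$, the next event is contained in $V$ with probability at most $\phi^2$, which is at most the probability that it straddles. At most $\theta^2m$ events straddle up to and including time $t_0$. So this range has at most $2\theta^2m$ deep events on average.

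Next take $t>t_0+2s$. These events contribute at most $K_0\norm{y(t_0+2s)}_1$ in total. While $0<\phi_t\leq1/2$, each step multiplies the conditional expectation of $1/\phi_t$ by at most $1-1/(4m)$. Thus $\PP(\phi_{t_0+s}\leq1/2)\leq\theta^{-2}e^{-s/(4m)}\leq\theta^2$. Once $\phi_t>1/2$, each site belongs to a deep event at the next step with probability at least $k/(2m)$. Each step then multiplies the conditional expectation of $\norm y_1$ by at most $1-\alpha/m$. Hence $\E\norm{y(t_0+2s)}_1\leq2\theta^2m$.

The remaining events contribute at most $k(1+Z)$ to a given column, where $Z$ is binomial with mean $2sk/m$. Since $\E[e^Z]\leq e^{4sk/m}$, we can choose $\Lambda=K\log(1/\theta)$ with $\E[(k(1+Z)-\Lambda/2)_+]\leq\theta^2$. Altogether, $\E\sum_j(\norm{Y_\ell e_j}_1-\Lambda/2)_+=O(\theta^2m)$, which proves the lemma.
\end{proof}

There are finitely many shallow events, and each is disjoint from all deep events before it. We may therefore move them to the front of the history. Define $U_\ell$ by $U=LU_\ell$, where $L$ is the ordered product of the $Q_S$ over shallow events. Given $\sigma>0$, call $S\in\T_\ell$ \dfn{hidden} if two of its sites have leverage greater than $\sigma^2$ in $Q_S^{-1}U_\ell$.

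\begin{lemma}\label{lem:hidden}
If $\sigma\leq1$ and $\beta=\theta/\sigma^2\leq1/2$, then the expected number of hidden events in $\T_\ell$ is $O(\beta^2m\log(1/\beta))$.
\end{lemma}
\begin{proof}
The subspace $Q_{S_t}^{-1}U_\ell$ depends on $S_t$, so we compare it with one that does not. Let $E_t$ be the image of $U(S_{t+1},S_{t+2},\ldots)$ under the ordered product of the $Q_{S_s}$ over deep events with $s<t$. This is a function of the events other than $S_t$.

Suppose $S_t$ has depth $\ell$. Then it is disjoint from the deep events before it and from the shallow events after it. Write $L=L_1L_2$, where $L_1$ collects the shallow events before $S_t$. We have $U=L_1Q_{S_t}E_t$, so
\[E_t=L_2\,Q_{S_t}^{-1}U_\ell.\]
The matrix $L_2$ has norm at most $1$ and does not change the coordinates in $S_t$. So each site of $S_t$ has at least as much leverage in $E_t$ as in $Q_{S_t}^{-1}U_\ell$.

At most $\beta m$ sites have leverage greater than $\sigma^2$ in $E_t$. Let the height of a site be the largest depth of an event among $S_1,\ldots,S_{t-1}$ that contains it, or $0$ if there is none. Let $p_t$ be the fraction of sites of height $\ell-1$. An event of depth $\ell$ must contain such a site. Conditioning on all events other than $S_t$, we find that $S_t$ is a hidden event of depth $\ell$ with probability at most $K\beta\,\E[\min\{\beta,p_t\}]$.

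Given $S_1,\ldots,S_{t-1}$, the probability that $V_t\neq V_{t-1}$ is at least $\max\{p_t,\phi_{t-1}(1-\phi_{t-1})\}$. The size of $V$ leaves each value at most once. Hence
\[\sum_t\E[\min\{\beta,p_t\}]\leq1+\sum_{v=1}^{m-1}\min\left\{1,\frac{\beta m^2}{v(m-v)}\right\}\leq K\beta m\log(1/\beta).\qedhere\]
\end{proof}

\begin{proof}[Proof of \cref{prop:small}]
Let $\mathcal F$ be the $\sigma$-algebra generated by $B_U,\T_1,\ldots,\T_{\ell-1}$. By \cref{lem:entropy}, it suffices to show that
\begin{equation}\label{eq:layer}
\HH(\T_\ell\mid\mathcal F)\leq K\theta m\left(\log\log(1/\theta)+\sqrt\theta\log m\right).
\end{equation}
Let $P$ be the orthogonal projection onto $U_\ell$, and put $G=(I-P)Y_\ell$. Undoing the shallow events shows that $P$ and $G$ are $\mathcal F$-measurable. Let $\NN_i=\{j\neq i:|G_{ij}-1|\leq\alpha/4\}$. Put $\tau=(\alpha/(8\Lambda))^2$ and $\sigma=c_1\tau$, where $c_1$ is a small constant. If $\theta_1$ is small, then \cref{lem:hidden} bounds the expected number of hidden events by $\theta^{3/2}m$.

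\smallskip
\noindent\emph{Step 1: Most rows can be read.}
Call a site $i$ \dfn{masked} if $P_{ii}\geq\tau$. There are at most $\theta m/\tau$ masked sites. Call an unmasked site $i$ \dfn{faulty} if $|(PY_\ell)_{ij}|>\alpha/8$ for some $j$, or if its first deep event has excess at least $2$. \cref{lem:read} applies to row $i$ of $G$ whenever $i$ is neither masked nor faulty.

If $i$ is unmasked, then $|(PY_\ell)_{ij}|\leq\sqrt\tau\norm{Y_\ell e_j}_1$. This can exceed $\alpha/8$ only in the columns counted in \cref{lem:columns}. By \eqref{eq:rows}, the number of such entries in column $j$ is at most $K\norm{Y_\ell e_j}_2^2\leq K\norm{Y_\ell e_j}_1$. Together with \eqref{eq:excess}, this shows that the expected number of faulty sites is $O(\theta^2m+1/m)=O(\theta^2m)$.

\smallskip
\noindent\emph{Step 2: A list of doubtful events.}
Let $\LL$ consist of the $k$-element sets $S$ that satisfy one of the following conditions.
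\begin{enumerate}[(a)]
\item $S$ contains a masked site and is $\sigma$-connected for $U_\ell$.
\item For some unmasked $i\in S$ with $|\NN_i|\neq k-1$, the set $\{j:G_{ij}\geq1/2\}$ contains $S\setminus\{i\}$ and has at most $4K_0$ elements.
\end{enumerate}
A site $i$ as in (b) is faulty, or else its first deep event has positive excess. Hence $\E|\LL|\leq K\theta m\tau^{-2k}$. Let $\widehat\T$ consist of the $k$-element sets $S\notin\LL$ such that every $i\in S$ is unmasked and has $\NN_i=S\setminus\{i\}$. Both $\LL$ and $\widehat\T$ are $\mathcal F$-measurable. Let $\mathcal E$ be the symmetric difference of $\widehat\T$ and $\T_\ell\setminus\LL$. We claim that every member of $\mathcal E$ is hidden or contains a faulty site.

Suppose $S\in\widehat\T$ has no faulty site. By \cref{lem:read}, $S$ is the first deep event of each of its sites, so $S\in\T_\ell$. Conversely, suppose $S\in\T_\ell\setminus\LL$ is not hidden and has no faulty site. Apply \cref{lem:subspace} with $E=U_\ell$. At most one diagonal entry of $N$ exceeds $\sigma^2$, so the off-diagonal entries are at most $\sigma$ in absolute value and $\mu\geq1-\sigma^2$. If $S$ had a masked site, we would have $\lambda\geq c\tau$, and for small $c_1$ the set $S$ would satisfy (a). So $S$ has no masked site. Since (b) fails, \cref{lem:read} and \eqref{eq:rows} give $|\NN_i|=k-1$, and therefore $\NN_i=S\setminus\{i\}$, for each $i\in S$. Thus $S\in\widehat\T$.

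Each of $\T_\ell$ and $\widehat\T$ consists of disjoint sets, so the claim gives $\E|\mathcal E|\leq K\theta^{3/2}m$.

\smallskip
\noindent\emph{Step 3: Two candidates nearly agree.}
Take two copies of the history that are conditionally independent given $\mathcal F$, and mark the second with primes. The columns of $Y_\ell-Y'_\ell$ lie in $U_\ell$, so this matrix has rank at most $\theta m$. Discard from $\T_\ell\setminus\T'_\ell$ each set containing a site whose first deep event has positive excess in either copy. By \eqref{eq:excess}, this discards $O(1)$ sets on average.

Let $S$ be one of the $z$ sets that remain. Since $S\notin\T'_\ell$, there are $i,j\in S$ such that the first deep event of $i$ in the second copy omits $j$. By \cref{lem:read}, $(Y_\ell-Y'_\ell)_{ij}\geq\alpha/2$. These pairs $(i,j)$ form the diagonal of a $z\times z$ submatrix with trace at least $z\alpha/2$. The submatrix has at most $\theta m$ nonzero eigenvalues, and each has modulus at most $2K_0$ by \eqref{eq:rows}. So $z\leq K\theta m$. Writing $\pi_S=\PP(S\in\T_\ell\mid\mathcal F)$, we obtain
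\[\E\sum_S\pi_S(1-\pi_S)=\E|\T_\ell\setminus\T'_\ell|\leq K\theta m.\]

\smallskip
\noindent\emph{Step 4: The entropy of the layer.}
For every $\varepsilon\in(0,1)$, a bit with mean $\pi$ has entropy at most $\min\{\pi,1-\pi\}\log(1/\varepsilon)+\varepsilon$. Apply this with $\varepsilon=\tau^{2k}$ to the indicators of $S\in\T_\ell$ for $S\in\LL$. Steps 2 and 3 give
\[\HH(\T_\ell\cap\LL\mid\mathcal F)\leq K\theta m\log(1/\tau)\leq K\theta m\log\log(1/\theta).\]
Apply it with $\varepsilon=m^{-k-1}$ to the indicators of $S\in\mathcal E$ to get $\HH(\mathcal E)\leq K\theta^{3/2}m\log m$. Since $\mathcal F$, $\T_\ell\cap\LL$, and $\mathcal E$ determine $\T_\ell$, this proves \eqref{eq:layer}.
\end{proof}

\section{Large Undetermined Subspaces}\label{sec:large}

When $U$ is large but proper, we show that $B_U$ holds more information than about $r_*$ rows can store in the directions transverse to $U$.

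\begin{proposition}\label{prop:large}
For each $\theta_0>0$, there is $c_0>0$ such that the following holds for all large $m$. If $U$ is an equivariant subspace with $\theta_0m\leq\dim U\leq m-1$, then $\chi_U<\chi$ and
\[\MI(S_1;B_U)\geq(1+c_0)\frac{(k-1)\log m}\chi\,(\chi-\chi_U).\]
\end{proposition}
\begin{proof}
Let $P$ be the orthogonal projection onto $U$, and put $\Pi=I-P$ and $G=\Pi Y$. Write $\Tr\Pi=\rho m$, so $\rho\geq1/m$. Let $N,\lambda,\mu$ be as in \cref{lem:subspace} with $S=S_1$ and $E'=U^-$. Then $\E[\mu]\geq\rho$, so $\chi-\chi_U=\E[\chi+\log J]>0$. Let $(i_1,i_2)$ be a uniformly random pair of distinct elements of $S_1$; this pair is independent of $U^-$ and $Y^-$. Put
\[\varepsilon=(\log m)^{-3},\qquad p=\PP(\mu\geq\varepsilon),\qquad u=\E[\mu;\,\mu<\varepsilon].\]
The pair $(S_1,B_U^-)$ has the product of the marginal laws of $(S_1,B_U)$. So for bounded $\varphi$, the variational formula for relative entropy gives
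\begin{equation}\label{eq:DV}
\MI(S_1;B_U)\geq\E[\varphi(S_1,B_U)]-\E\left[e^{\varphi(S_1,B_U^-)}-1\right].
\end{equation}

\smallskip
\noindent\emph{Case 1: $u\leq p/\log m$.}
Here $\rho\leq p+u\leq2p$. We have
\[\E[\Tr N;\,\mu\geq\varepsilon]\geq\E[P^-_{i_2i_2};\,\Pi^-_{i_1i_1}\geq\varepsilon]\geq\frac pk\cdot\frac{\dim U-1}{m-1}.\]
Part (2) of \cref{lem:subspace} therefore gives
\begin{equation}\label{eq:deficit}
\chi-\chi_U\leq p\chi-\frac\alpha2\E[\Tr N;\,\mu\geq\varepsilon]+Ku\leq p(\chi-c\theta_0).
\end{equation}
Let $\LL$ consist of the $k$-element sets $S$ that contain a site $j$ with $\Pi_{jj}\geq\varepsilon^2$ for which one of the following holds.
\begin{enumerate}[(a)]
\item $S$ is $\varepsilon^2$-connected for $U$.
\item $\norm{Ge_j}_2^2\leq1/\varepsilon$, and $G_{ij}\geq1/4$ for all $i\in S\setminus\{j\}$.
\end{enumerate}
This list is a function of $B_U$, and $|\LL|\leq K\rho m\varepsilon^{-4k}$. We claim that $\PP(S_1\in\LL)\geq p-o(\rho)$.

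Suppose $\mu\geq\varepsilon$ and $\lambda\geq\varepsilon$. The squares of the entries of $\Pi^-$ sum to $\rho m$. So outside an event of probability $O(\rho\varepsilon^{-4}/m)$, the off-diagonal entries of $N$ are at most $\varepsilon^2$ in absolute value. Parts (1) and (4) of \cref{lem:subspace} then place $S_1$ in $\LL$ through (a).

Suppose $\lambda<\varepsilon$, and take $j=i_2$. At most $2\rho m$ sites have $\Pi^-_{ii}\geq1/2$, and $i_1$ is one of them. By \eqref{eq:rows}, at most $Km\sqrt\varepsilon$ columns of $Y^-$ have Euclidean norm greater than $\varepsilon^{-1/4}$. So outside an event of probability $O(\rho\sqrt\varepsilon+m^{-2})$, we have $\norm{Ye_j}_2\leq2\varepsilon^{-1/4}$ and $S_1$ has excess at most $1$. Every $i\in S_1$ has $P_{ii}\leq K\varepsilon$, so $|(PY)_{ij}|\leq K\varepsilon^{1/4}$. Also $Y_{ij}\geq1/2$ for $i\in S_1\setminus\{j\}$ by \cref{lem:read}. This places $S_1$ in $\LL$ through (b), and the claim follows.

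Apply \eqref{eq:DV} with $\varphi$ equal to $\log(m^{k-1}\varepsilon^{4k})$ times the indicator of $S_1\in\LL$. The last term is $O(\rho)$, so
\[\MI(S_1;B_U)\geq(1-o(1))\,p\,(k-1)\log m.\]
Combining this with \eqref{eq:deficit} finishes this case.

\smallskip
\noindent\emph{Case 2: $u>p/\log m$.}
Here $\chi-\chi_U\leq K(p+u)\leq Ku\log m$. Let $K_2\geq1$ be the upper constant in part (1) of \cref{lem:subspace}, and put $\psi(x)=\min\{1,x/(K_2\varepsilon)\}$. Define
\[Z=\sum_{i\in S_1}\psi(\Pi_{ii})\quad\text{and}\quad Z'=\sum_{i\in S_1}\psi(\Pi^-_{ii}).\]
We have $\E[Z']\geq u/(K_2\varepsilon)$, while $\E[Z';\,\mu\geq\varepsilon]\leq kp=o(\E[Z'])$. When $\mu<\varepsilon$, all of the arguments lie in the linear range of $\psi$, and part (3) of \cref{lem:subspace} gives $Z\geq(1+\alpha)Z'$. Hence $\E[Z]\geq(1+\alpha/2)\E[Z']$.

Apply \eqref{eq:DV} with $\varphi=sZ$, where $s=\alpha/(4k)$. Since $e^{sZ'}-1\leq(1+\alpha/4)sZ'$, we get
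\[\MI(S_1;B_U)\geq c\,\E[Z']\geq cu(\log m)^3\geq c(\log m)^2(\chi-\chi_U).\qedhere\]
\end{proof}

We now have all of the ingredients for the two theorems.

\begin{proof}[Proof of \cref{thm:entropy}]
By \eqref{eq:excess} and \cref{lem:read}, with probability $1-O(1/m)$ the event $S_1$ belongs to a list of at most $m$ sets read from the rows of $Y$. So $\HH(S_1\mid Y)\leq\log m+O(1)$, which gives $h\geq(k-1)\log m-O(1)$. \cref{lem:entropy} gives $h\leq\hheap\leq(k-1)\log m+K$. The last bound is \cref{prop:small} with $U=0$ and $\theta=1/m$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
For $|R|\leq n-1$, the linear map $C\mapsto\Cdev_R$ is surjective. It therefore suffices to study $X=Y\Gamma$ for almost every $\Gamma\in\R^{m\times r}$.

First suppose $|r-r_*|\leq1$, so $r=(k-1)(\log m)/\chi+O(1)$. Let $U$ be given by \cref{prop:structure}, and put $d=\dim U$. We claim that $d=0$ or $d=m$.

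Suppose $1\leq d\leq\theta_0m$, where $\theta_0\leq\theta_1$, and put $\theta=d/m$. Part (2) of \cref{lem:subspace} gives $\chi_U\geq\alpha k\theta/2$. By \cref{prop:structure,lem:entropy},
\[r\chi_U=\MI(S_1;X)-\MI(S_1;B_U)\leq\hheap-\MI(S_1;B_U).\]
\cref{prop:small} now gives $r\leq K(\log\log m+\sqrt{\theta_0}\log m)$. We fix $\theta_0$ small enough that this is false for large $m$.

Suppose $\theta_0m\leq d\leq m-1$. By \cref{prop:structure,lem:volume}, $\MI(S_1;B_U)\leq r(\chi-\chi_U)$. \cref{prop:large} now gives $r\geq(1+c_0)(k-1)(\log m)/\chi$, which is also false for large $m$. This proves the claim.

If $d=0$, then $X$ determines $Y$, so $h=\MI(S_1;X)\leq r\chi$. If $d=m$, then $B_U$ is constant, so $X$ has a density and $r\chi=\MI(S_1;X)\leq h$. Thus $X$ determines $Y$ when $r$ is the least integer greater than $r_*$, and $X$ has a density when $r$ is the greatest integer less than $r_*$. The first property persists when columns are added to $\Gamma$, and the second persists when columns are removed.

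Finally, let $r<r_*$. By \cref{lem:volume}, $X$ does not determine $Y$ for any $\Gamma$. So the vectors $\gamma\in\R^m$ for which $X$ determines $Y\gamma$ form a proper subspace. If $r\leq n-2$, then any $r+1$ rows of $\Cdev$ vary freely, and Fubini's theorem gives the last assertion.
\end{proof}

\section{Worked Example}

Take $k=3$ and $\alpha=0.02$, as in the simulations of \cite{CD}. If the three most recent events are $\{1,2,3\}$, $\{1,4,5\}$, and $\{2,6,7\}$, then their contribution to the first row of $Y$ is
\[(0,1,1,a,a,-b,-b,0,\ldots)\approx(0,1,1,0.973,0.973,-0.007,-0.007,0,\ldots).\]
The entries equal to $1$ identify the most recent event, as in \cref{lem:read}. Naming the two partners of a site takes about $2\log m$ nats, and this is the rate at which the blueprint gains information. One perspective can absorb at most $\chi\approx0.0812$ nats per step. Hence $r_*=(2/\chi)\log m+O(1)$, where $2/\chi\approx24.6$.

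\section{Discussion}

We return to turnover and replication. Let the events be indexed by all integer times, and let $Y^{(t)}$ be the blueprint at time $t$. Consider a countable pool of perspectives whose competency vectors have densities and are independent of each other and of the events. For a finite population drawn from the pool, its \dfn{mature state} at time $t$ is given by \eqref{eq:Delta}, using $Y^{(t)}$ and that population's matrix $\Cdev$. This is the memory it would hold had it always existed. The update \eqref{eq:update} carries mature states to mature states.

\begin{corollary}\label{cor:turnover}
Let $m\geq m_0$ and $s=\lfloor r_*\rfloor+2$. There are repair maps, depending only on the competencies, for which the following holds almost surely. At every time, any $s$ rows of the mature state of any population are mapped to the mature state of any other prescribed population.
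\end{corollary}
\begin{proof}
Subtract one of the $s$ rows from the others. The population mean cancels, and we obtain $Y^{(t)}\Gamma$, where the $s-1>r_*$ columns of $\Gamma$ are differences of competency vectors. The law of $\Gamma$ has a density, so $Y^{(t)}\Gamma$ determines $Y^{(t)}$ by the proof of \cref{thm:main}. There are only countably many times and populations.
\end{proof}

A Minary system equipped with these maps can thus replace all of its perspectives, infinitely often and without error, provided that $s$ of them survive each change. A population of size at least $2s$ can also divide in two, after which each half can regrow to any size with the same blueprint. By \cref{lem:volume}, no repair rule can recover the blueprint from fewer than $r_*$ rows.

\section{Limitations}

We have not computed $m_0$, so \cref{thm:main} makes no claim about the value $m=19$ used in \cite{CD}. It does not cover step sizes in $[1/2,2/3)$, or the case $r=r_*$ should $r_*$ be an integer.

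The repair maps are an addition to Minary; its own update does not perform them. They act on exact real numbers, and we give no bound on their cost or their sensitivity to noise. Our results say when the information needed for regeneration is present. They do not settle whether Minary as originally defined should be called autopoietic.

\cref{thm:entropy} also leaves open whether $h=\hheap$ exactly for large $m$.

\section{Conclusion}

Minary has a population-independent state, the blueprint, and there is a sharp minimum size for a set of perspectives that carries it. For large $m$ and generic competencies, the only obstruction to regeneration is that the survivors must contract volume at least as fast as the history produces information. This requires logarithmically many perspectives, regardless of the size of the population.

\end{document}
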